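# The accuracy lost by minimal excitation and measurement patterns in uniformly excited tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree network can be identified with a minimal excitation and measurement pattern (EMP), in which each node is excited or measured, but not both. We determine how much accuracy the best such pattern loses, in the worst case, against exciting and measuring every node. We treat uniformly excited trees with at most $n$ nodes whose modules are unit delays with squared gains at least $\gamma>0$. For $\gamma\ge1$ and $n\ge3$, the worst-case loss in the asymptotic covariance matrix is exactly the factor $2+1/\gamma$. For each fixed $\gamma<1$, it is of order $\log n/\log\log n$ for the matrix and of order $\sqrt{\log n}$ for its trace. The upper bounds come from explicit linear-time rules that use the magnitudes of the gains. The rule for the trace is randomized. Any rule that uses only the topology can lose an exponential factor, already on fully symmetric branches.

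## 1. Introduction

A dynamic network is a digraph whose nodes carry signals and whose edges carry transfer functions, called modules (Van den Hof et al., 2013). An experiment for identifying the modules starts with a choice of nodes to excite and nodes to measure, that is, an excitation and measurement pattern (EMP). Much is known about which EMPs give identifiability (Hendrickx et al., 2019; Bazanella et al., 2019; Cheng et al., 2019; Mapurunga et al., 2022). For a tree, one actuator or one sensor per node is necessary and sufficient, and there are exponentially many such minimal EMPs in the number of internal nodes.

Far less is known about their accuracy. Mapurunga and Bazanella (2021) posed the problem of selecting the most accurate minimal EMP and studied it for state-space branches and cycles. They later treated branches with general modules (2023) and trees (2026). They recommend exciting nodes that are close to the sources or have large out-degree, and measuring nodes that are close to the sinks or have large in-degree. For trees, these guidelines rest on exact comparisons for two five-node networks and on a numerical study of five-node trees. In that study, the best and worst minimal EMPs can differ by many orders of magnitude.

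This leaves two questions open. Is there a selection rule with a guarantee for trees of any size and shape? And, since minimal EMPs can be so inaccurate, is even the best one competitive with a fully instrumented experiment?

In this work we answer both questions for uniformly excited state-space trees with squared gains at least $\gamma$. The benchmark is the *complete* EMP, which excites and measures every node and is at least as accurate as any other EMP. Over trees with at most $n\ge3$ nodes, the worst-case loss of the best minimal EMP is as follows.

| | Covariance matrix | Trace |
|---|---|---|
| $\gamma\ge1$ | exactly $2+1/\gamma$ | at most $2+1/\gamma$ |
| fixed $0<\gamma<1$ | $\Theta(\log n/\log\log n)$ | $\Theta(\sqrt{\log n})$ |

Each upper bound is attained by a rule that compares two Gramian entries at each node. For gains of unit magnitude the rule is to excite a node when it has at least as many descendants as ancestors, and to measure it otherwise. No other EMP then improves the variance of any linear combination of the parameters by more than a factor 3. Our rules need not return the exactly optimal minimal EMP.

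Sections 2 and 3 give the setting and the problem. Section 4 derives variance bounds from the information matrix, and Section 5 uses them to show that the topology alone is insufficient. Section 6 settles the case $\gamma\ge1$. Section 7 introduces the rule for $\gamma<1$, which is analyzed in Section 8 for the covariance matrix and in Section 9 for the trace. Section 10 concludes.

## 2. Dynamic Networks Setting

We use the model of Mapurunga and Bazanella (2026):
$$
w(t)=Aw(t-1)+Br(t),\qquad y(t)=Cw(t)+\varepsilon(t).
$$
The selection matrices $B$ and $C$ correspond to the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The digraph $(\mathcal V,\mathcal E)$ of $A$ is a *tree*, meaning an arbitrary orientation of an undirected tree with at least two nodes. Hence $A$ is nilpotent and the network is stable.

The edge $e=(u,v)$ carries the module $a_eq^{-1}$, where $a_e=A_{vu}\neq0$ and $q$ is the forward shift. We put $g_e=a_e^2$. A node is *internal* if it is neither a source nor a sink.

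An EMP is *valid* if it makes the network generically identifiable. It is *minimal* if it also has the smallest possible $|\mathcal B|+|\mathcal C|$.

**Proposition 2.1** (Bazanella et al., 2019). *An EMP of a tree is valid if and only if all sources are excited, all sinks are measured, and $\mathcal B\cup\mathcal C=\mathcal V$.*

The minimal EMPs are therefore the partitions of $\mathcal V$ that put the sources in $\mathcal B$ and the sinks in $\mathcal C$.

We write $i\preceq j$ if there is a directed path, possibly empty, from $i$ to $j$. We then call $i$ an *ancestor* of $j$ and $j$ a *descendant* of $i$. We write $i\prec j$ if also $i\ne j$. The path is unique, and $W(i,j)$ denotes the product of the $g_e$ along it, with $W(i,i)=1$.

## 3. Network Identification

The inputs and the measurement noises are mutually independent, zero-mean, stationary white processes, and the noises are Gaussian. The network is *uniformly excited*: all inputs have variance $\sigma$ and all noises have variance $\lambda$. It is *fully symmetric* if, in addition, all $g_e$ are equal.

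Let $M$ be the information matrix of $(a_e)_{e\in\mathcal E}$ for $N$ samples. For a valid EMP, $P=M^{-1}$ is the asymptotic covariance matrix of the prediction error estimate (Ljung, 1999). Only ratios will matter, so we normalize $N\sigma/\lambda=1$. A star marks quantities of the complete EMP $\mathcal B=\mathcal C=\mathcal V$. Inequalities between symmetric matrices refer to the positive semidefinite order.

**Definition 3.1.** The *price of minimality* and its trace version are
$$
\Pi(n,\gamma)=\sup\ \min_{\text{minimal EMPs}}\ \min\{c:P\le cP^*\},
\qquad
\Pi_{\rm tr}(n,\gamma)=\sup\ \min_{\text{minimal EMPs}}\frac{\operatorname{tr}P}{\operatorname{tr}P^*}.
$$
The suprema run over uniformly excited trees with at most $n$ nodes and all $g_e\ge\gamma$.

The covariance matrix $P'$ of any valid EMP satisfies $P^*\le P'$, by (1) below. An EMP with $P\le cP^*$ is therefore within a factor $c$ of the optimum for all monotone criteria that are homogeneous of degree one, simultaneously. These include the trace, the largest eigenvalue, $(\det P)^{1/|\mathcal E|}$ and the variance of each module.

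Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$.

## 4. Information Matrix

Given $z\in\mathbb R^{\mathcal E}$, choose $\phi\in\mathbb R^{\mathcal V}$ with $\phi_v-\phi_u=z_e/a_e$ for every edge $e=(u,v)$. This is possible because the graph is a tree. For $i\preceq j$, the derivative in the direction $z$ of the transfer function from $i$ to $j$ equals that transfer function times $\phi_j-\phi_i$.

Since the inputs are independent, $M$ is the sum of the partial information matrices of the input–output pairs (Mapurunga and Bazanella, 2026, Lemma 4.1). Thus
$$
z^TMz=Q(\phi):=\sum_{i\in\mathcal B,\ j\in\mathcal C,\ i\prec j}W(i,j)(\phi_j-\phi_i)^2. \tag{1}
$$
This is the Laplacian form of a weighted graph, a familiar object in optimal design (Bailey and Cameron, 2009). For a minimal EMP of a branch, that graph is a Ferrers graph in the sense of Ehrenborg and van Willigenburg (2004).

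For $\mathcal X\subseteq\mathcal V$, define
$$
\alpha_v(\mathcal X)=\sum_{i\in\mathcal X,\ i\preceq v}W(i,v),\qquad
\beta_v(\mathcal X)=\sum_{j\in\mathcal X,\ v\preceq j}W(v,j).
$$
Put $\alpha_v=\alpha_v(\mathcal V)$ and $\beta_v=\beta_v(\mathcal V)$. These are the diagonal entries of the controllability and observability Gramians of the complete EMP. They satisfy
$$
\alpha_v=1+\sum_{e=(u,v)}g_e\alpha_u,\qquad \beta_u=1+\sum_{e=(u,v)}g_e\beta_v. \tag{2}
$$
The same recursions, with $1$ replaced by the indicator of $\mathcal X$, compute all $\alpha_v(\mathcal X)$ and $\beta_v(\mathcal X)$ in $O(n)$ arithmetic operations. From (2),
$$
\alpha_v\ge W(u,v)\alpha_u,\qquad \beta_u\ge W(u,v)\beta_v\qquad(u\preceq v). \tag{3}
$$

Reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ preserves $Q$ and exchanges $\alpha$ with $\beta$. We call this *duality*.

For a valid EMP, set $d_v=\beta_v(\mathcal C)$ if $v$ is only excited, and $d_v=\alpha_v(\mathcal B)$ if $v$ is only measured. If $v$ is both, let $d_v$ be the larger of the two. In particular, $d_v^*=\max(\alpha_v,\beta_v)$.

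**Lemma 4.1.** *For a valid EMP and an edge $e=(u,v)$, put $t_e=1/(\alpha_u(\mathcal B)\beta_v(\mathcal C))$. Then*
$$
\max\Big\{t_e,\ \frac{g_e}{2d_u},\ \frac{g_e}{2d_v}\Big\}\le P_{ee}\le 3t_e+12\sum_{w\in\{u,v\}\text{ internal}}\frac{g_e}{d_w}. \tag{4}
$$
*If all $g_e\ge\gamma$, then*
$$
\sum_v\frac1{d_v}\le\frac4\gamma\operatorname{tr}P. \tag{5}
$$

*Proof.* We have $P_{ee}=\max_{z\ne0}z_e^2/z^TMz$. This is the maximum of $g_e(\phi_v-\phi_u)^2/Q(\phi)$ over nonconstant $\phi$.

If $\phi$ is the indicator of one component of the tree with $e$ removed, then $Q=g_e/t_e$. If $\phi$ is the indicator of a node $w$, then $Q\le2d_w$. This gives the lower bound. Inequality (5) follows because every node meets an edge and every edge has two ends.

For the upper bound, let $\mu_w^-$ be the mean of $\phi$ over the excited ancestors $i$ of $w$, with weights proportional to $W(i,w)$. Define $\mu_w^+$ dually over the measured descendants. Jensen's inequality gives, for $w\preceq w'$,
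$$
(\mu_{w'}^+-\mu_w^-)^2\le\frac{Q}{\alpha_w(\mathcal B)\,W(w,w')\,\beta_{w'}(\mathcal C)}. \tag{6}
$$
It also gives $(\phi_u-\mu_u^-)^2\le Q/\alpha_u(\mathcal B)$ if $u\in\mathcal C$, and $(\phi_u-\mu_u^+)^2\le Q/\beta_u(\mathcal C)$ if $u\in\mathcal B$. In the second case $\alpha_u(\mathcal B)\ge1$, so (6) yields $(\mu_u^+-\mu_u^-)^2\le Q/\beta_u(\mathcal C)$.

In all cases, then, $(\phi_u-\mu_u^-)^2\le4Q/d_u$, and the left side vanishes if $u$ is a source. The dual statements hold for $\mu_v^+-\phi_v$. Now apply Cauchy–Schwarz and (6) to
$$
\phi_v-\phi_u=(\mu_v^+-\mu_u^-)-(\mu_v^+-\phi_v)-(\phi_u-\mu_u^-).\qquad\blacksquare
$$

The lemma shows that an excited node needs sensors that observe it well, and a measured node needs actuators that reach it well.

## 5. Is the topology enough?

Existing guidelines are mostly stated in terms of the graph. We first show that no such guideline can be reliable for all gains.

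**Proposition 5.1.** *Fix any minimal EMP of the branch $1\to2\to\dots\to n$. For at least one of the two fully symmetric networks $g_e\equiv2$ and $g_e\equiv1/2$,*
$$
\operatorname{tr}P/\operatorname{tr}P^*=\Omega(2^{n/4}/n).
$$
*For $\mathcal B=\{1,\dots,\lceil n/2\rceil\}$ and $g_e\equiv1/2$, the ratio is $\Omega(2^{n/2}/n)$.*

*Proof.* Let $b$ be the last excited node.

For $g_e\equiv2$ we have $d_v^*\ge2^{(n-1)/2}$ and $t_e^*\le2^{2-n}$, so (4) gives $\operatorname{tr}P^*=O(n2^{-n/2})$. Since $d_b<2^{n-b+1}$, the ratio is $\Omega(2^{b-n/2}/n)$.

For $g_e\equiv1/2$, the adjacent pairs in (1) give $M^*\ge I$, so $\operatorname{tr}P^*\le n$. Since $d_n<2^{b-n+1}$, the ratio is $\Omega(2^{n-b}/n)$.

Both claims follow. $\blacksquare$

We will see that, on both networks, a suitable minimal EMP has ratio $O(\sqrt{\log n})$. The exponential loss therefore comes from ignoring the gains.

## 6. Exciting or measuring when no module attenuates?

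Define
$$
\mathcal U=\{v:\alpha_v\le\beta_v\},\qquad \mathcal D=\{v:\alpha_v\ge\beta_v\}.
$$
Lemma 4.1 suggests exciting the nodes of $\mathcal U$ and measuring those of $\mathcal D$. When no module attenuates, this rule has the best possible worst-case guarantee.

**Theorem 6.1.** *Consider a uniformly excited tree with all $g_e\ge\gamma\ge1$. Every partition $(\mathcal B,\mathcal C)$ of $\mathcal V$ with $\mathcal B\subseteq\mathcal U$ and $\mathcal C\subseteq\mathcal D$ is a minimal EMP, and it satisfies*
$$
P^*\le P\le(2+1/\gamma)P^*.
$$
*Moreover, $\Pi(n,\gamma)=2+1/\gamma$ for all $n\ge3$ and $\gamma\ge1$.*

*Proof.* By (2), $\alpha$ strictly increases and $\beta$ strictly decreases along each edge. Hence no edge goes from $\mathcal C$ to $\mathcal B$. Sources have $\alpha_v=1<\beta_v$ and sinks have $\beta_v=1<\alpha_v$, so the EMP is minimal.

Let $u\in\mathcal B$. Follow edges inside $\mathcal B$ until reaching a node $w$ with no excited out-neighbor. All other descendants of $w$ are measured, so
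$$
\beta_u(\mathcal C)\ge\beta_w-1\ge\alpha_w-1\ge\alpha_u-1.
$$
If $u$ is not a source, then $\alpha_u\ge1+\gamma$, and therefore
$$
\alpha_u/\beta_u(\mathcal C)\le1+1/\gamma. \tag{7}
$$

Call $e=(u,v)$ a *cut edge* if $u\in\mathcal B$ and $v\in\mathcal C$. For a cut edge, let $\mu_u^-$ and $V_u^-$ be the mean and variance of $\phi$ under the probabilities $W(i,u)/\alpha_u$, $i\preceq u$. Define $\mu_v^+$ and $V_v^+$ dually, and put $Z_e=\alpha_ug_e\beta_v$. Each path from $\mathcal B$ to $\mathcal C$ contains exactly one cut edge, so
$$
Q=\sum_{e=(u,v)\text{ cut}}Z_e\big[V_u^-+V_v^++(\mu_v^+-\mu_u^-)^2\big]. \tag{8}
$$

Write $Q^*=Q+Q_{\mathcal B}+Q_{\mathcal C}$, where the last two terms collect the pairs inside $\mathcal B$ and inside $\mathcal C$. For $j\in\mathcal B$,
$$
1=\sum_{e=(u,v)\text{ cut},\ j\preceq u}\frac{W(j,u)g_e\beta_v}{\beta_j(\mathcal C)}.
$$
Inserting this identity into $Q_{\mathcal B}$ gives
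$$
Q_{\mathcal B}=\sum_{e=(u,v)\text{ cut}}g_e\beta_v\sum_{i\prec j\preceq u}\frac{W(i,u)}{\beta_j(\mathcal C)}(\phi_j-\phi_i)^2.
$$
Here $W(j,u)\ge1$ and $\beta_j(\mathcal C)\ge\beta_u(\mathcal C)$. The inner sum is thus at most
$$
\frac1{\beta_u(\mathcal C)}\sum_{\{i,j\}:\ i,j\preceq u}W(i,u)W(j,u)(\phi_j-\phi_i)^2=\frac{\alpha_u^2V_u^-}{\beta_u(\mathcal C)}.
$$
If $u$ is a source, then $V_u^-=0$. Hence (7) gives $Q_{\mathcal B}\le(1+1/\gamma)\sum Z_eV_u^-$. By duality, $Q_{\mathcal C}\le(1+1/\gamma)\sum Z_eV_v^+$. These two sums are different parts of (8), so $Q^*\le(2+1/\gamma)Q$. Inverting the matrices gives the upper bound.

For sharpness, take the branch $1\to2\to3$ with $g_e\equiv\gamma$. Its two minimal EMPs are dual, so let $\mathcal B=\{1,2\}$. For $\phi=(1,-\gamma,0)$ we get $Q=\gamma^2(1+\gamma)$ and $Q^*-Q=\gamma(1+\gamma)^2$. Hence $Q^*/Q=2+1/\gamma$. $\blacksquare$

The last computation holds for every $\gamma>0$. The price $\Pi$ is therefore unbounded as $\gamma\to0$, even with three nodes.

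When $g_e\equiv1$, the numbers $\alpha_v$ and $\beta_v$ count ancestors and descendants. This one comparison accounts both for the position of a node and for the branching around it. It excites the center of the cross and measures the center of the inverted cross, in agreement with Theorems 6.1 and 6.2 of Mapurunga and Bazanella (2026).

Because the theorem compares quadratic forms, it can also be applied frequency by frequency.

**Corollary 6.1.** *Keep uniform excitation, and let the modules be stable transfer functions $G_e(q,\theta)$ with a smooth parametrization. Then $M^*\le3M$ in each of the following cases.*

1. *All true modules have magnitude one at every frequency. The nodes with at least as many descendants as ancestors are excited, and the others are measured.*
2. *The tree is a branch with $n$ nodes, and at every frequency the true modules have a common magnitude that is at least one. The first $\lceil n/2\rceil$ nodes are excited, and the others are measured.*

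*Proof.* By Parseval's identity, $z^TMz$ is the frequency average of (1), with squared moduli in place of squares, $g_e=|G_e|^2$ and $\phi_v-\phi_u=z^T\nabla_\theta G_e/G_e$. In both cases the EMP satisfies the hypothesis of Theorem 6.1, with $\gamma=1$, at every frequency. Apply $Q^*\le3Q$ to the real and imaginary parts of $\phi$ and integrate. $\blacksquare$

## 7. A rule for networks with attenuation

From now on, $0<\gamma<1$, all $g_e\ge\gamma$, and the tree has at most $n$ nodes. Attenuation can make distant actuators and sensors almost useless, so the two must be interleaved. We alternate them by default, and depart from this only at nodes with a strong preference.

A node has *input type* if $\alpha_v<\gamma^2\beta_v$, and *output type* if $\beta_v<\gamma^2\alpha_v$. The *priority* of such a node is
$$
\rho_v=\frac{\beta_v}{\alpha_v(\mathcal U)}\quad\text{(input type)},\qquad
\rho_v=\frac{\alpha_v}{\beta_v(\mathcal D)}\quad\text{(output type)}.
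$$
In each case the denominator is at least one. No sink has input type, and no source has output type.

**Definition 7.1.** Given thresholds $K_v>0$, the *threshold EMP* is built as follows.

1. Color the nodes black and white so that neighbors have different colors.
2. Call a node *pinned* if it has input or output type and $\rho_v>K_v$.
3. Excite the sources and the pinned nodes of input type. Measure the sinks and the pinned nodes of output type.
4. Among the remaining nodes, excite the black ones and measure the white ones.

This EMP is minimal and is computed in $O(n)$ arithmetic operations. The construction is invariant under duality if the colors are also exchanged.

For $K\ge0$, let $\mathcal R_K$ be the set of nodes of input type with $\rho_v>K$. Let $\mathcal W$ consist of the white nodes and the sinks. A non-source in $\mathcal W$ is measured unless it is a pinned node of input type. Put
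$$
\gamma_1=\frac{\gamma}{1+\gamma},\qquad \ell=\frac{1+\ln(n^3/\gamma)}{\gamma_1}.
$$
The next lemma is the key estimate. It shows that pinning cannot remove too many sensors downstream of any node.

**Lemma 7.1.** *For every node $v$ and every $K\ge2/\gamma$,*
$$
\beta_v(\mathcal W\setminus\mathcal R_0)\ge\gamma_1\beta_v(\mathcal D), \tag{9}
$$
$$
\beta_v(\mathcal W\setminus\mathcal R_K)\ge\gamma_1\big(\exp(-2\ell/K)-1/n\big)\beta_v. \tag{10}
$$

*Proof.* For any $K\ge0$, let $\mathcal X_K$ consist of the sinks and of the nodes outside $\mathcal R_K$ that have an out-neighbor outside $\mathcal R_K$. If $j\in\mathcal X_K$, then $j$ or one of its out-neighbors lies in $\mathcal W\setminus\mathcal R_K$. A descendant of $v$ has at most one in-neighbor among the descendants of $v$. Hence
$$
\beta_v(\mathcal X_K)\le(1+1/\gamma)\,\beta_v(\mathcal W\setminus\mathcal R_K). \tag{11}
$$

If $j\in\mathcal D$ and $(j,k)$ is an edge, then $\alpha_k\ge\gamma\alpha_j\ge\gamma\beta_j\ge\gamma^2\beta_k$. So neither $j$ nor $k$ has input type. Thus $\mathcal D\subseteq\mathcal X_0$, and (9) follows from (11).

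Now let $K\ge2/\gamma$. The numbers $p_j=W(v,j)/\beta_v$ form a probability distribution on the descendants of $v$. Let $\mathcal H$ be the set of descendants $j\notin\mathcal X_K$ with $p_j\ge n^{-2}$. We claim that every directed path $\mathcal P$ from $v$ to a sink satisfies
$$
\sum_{j\in\mathcal P\cap\mathcal H}1/\beta_j\le\ell/K. \tag{12}
$$

List the nodes $j\in\mathcal P\cap\mathcal R_K$ with $p_j\ge\gamma n^{-2}$ as $j_1\prec\dots\prec j_m$. Put $s_0=0$ and $s_k=\sum_{l\le k}1/p_{j_l}$. Since $\mathcal R_K\subseteq\mathcal U$,
$$
\beta_{j_k}>K\alpha_{j_k}(\mathcal U)\ge K\sum_{l\le k}W(j_l,j_k)=Kp_{j_k}s_k.
$$
If $m\ge1$, then $s_1\ge1$ and $s_m\le n^3/\gamma$, so
$$
\sum_{k=1}^m\frac1{\beta_{j_k}}\le\frac1K\sum_{k=1}^m\frac{s_k-s_{k-1}}{s_k}\le\frac{1+\ln(s_m/s_1)}K\le\frac{\gamma_1\ell}K.
$$
A node $j\in\mathcal P\cap\mathcal H$ is either in the list or has all its out-neighbors in $\mathcal R_K$. In the second case its successor $k$ on $\mathcal P$ is in the list, and $1/\beta_j\le1/(\gamma\beta_k)$. As $(1+1/\gamma)\gamma_1=1$, this proves (12). It also shows that $\beta_j\ge\gamma K\ge2$ on $\mathcal H$.

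Next, put $f_j=\beta_j(\mathcal V\setminus\mathcal H)/\beta_j$. At sinks, $f_j=1$. At other nodes, the recursions (2) give
$$
\beta_jf_j\ge\mathbf 1_{j\notin\mathcal H}+(\beta_j-1)\min_{(j,k)\in\mathcal E}f_k.
$$
So $f_j\ge\min f_k$ if $j\notin\mathcal H$, and $f_j\ge(1-1/\beta_j)\min f_k$ if $j\in\mathcal H$. By induction from the sinks,
$$
f_v\ge\min_{\mathcal P}\prod_{j\in\mathcal P\cap\mathcal H}(1-1/\beta_j)\ge\exp(-2\ell/K),
$$
where we used (12) and $1-x\ge\exp(-2x)$ on $[0,1/2]$.

The descendants with $p_j<n^{-2}$ have total probability at most $1/n$. Therefore $\beta_v(\mathcal X_K)/\beta_v\ge f_v-1/n$, and (11) gives (10). $\blacksquare$

By (9) and duality, every threshold EMP satisfies
$$
\beta_v(\mathcal C)\ge\gamma_1\beta_v(\mathcal D)\ \text{ for non-sources }v,\qquad
\alpha_v(\mathcal B)\ge\gamma_1\alpha_v(\mathcal U)\ \text{ for non-sinks }v. \tag{13}
$$

## 8. How much is lost in the covariance matrix?

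To pass from estimates at single nodes to a matrix inequality, we route each pair in $Q^*$ through at most three pairs in $Q$. This is an instance of the comparison method of Diaconis and Saloff-Coste (1993).

**Lemma 8.1.** *Let $0<\eta\le1$ and $\kappa>0$. Suppose that a minimal EMP satisfies, at every internal node,*
$$
\alpha_v(\mathcal B)\ge\eta\alpha_v,\qquad\beta_v(\mathcal C)\ge\eta\beta_v,\qquad d_v^*\le\kappa d_v.
$$
*Then $P\le3(\Gamma^2+4\kappa)P^*$, where $\Gamma=1+(2/\eta)\ln(2/\eta)$.*

*Proof.* For $j\preceq k$, let $h(j,k)=\sum_{j\preceq l\prec k}1/\beta_l$. We first show that, for every real $L$,
$$
F_j(L):=\sum_{k\succeq j:\ h(j,k)>L}W(j,k)\le\exp(-L)\beta_j. \tag{14}
$$
This is trivial for $L<0$. For $L\ge0$, induction from the sinks gives
$$
F_j(L)=\sum_{e=(j,k)}g_eF_k(L-1/\beta_j)\le\exp(-L+1/\beta_j)(\beta_j-1)\le\exp(-L)\beta_j.
$$

Fix $L=\ln(2/\eta)$. For each non-source $j$, choose a random measured descendant $j^+$ as follows. If $j\in\mathcal C$, take $j^+=j$. Otherwise, choose among the measured descendants $k$ with $h(j,k)\le L$, with probabilities proportional to $W(j,k)$. By (14), their total weight is at least $\beta_j(\mathcal C)-\eta\beta_j/2\ge d_j/2$. So, for an excited non-source $j$,
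$$
\frac{\Pr(j^+=k)}{W(j,k)}\le\frac2{d_j}\mathbf 1_{h(j,k)\le L}\le\frac2{\eta\beta_j}\mathbf 1_{h(j,k)\le L}. \tag{15}
$$
Sum over the non-sources $j$ of any directed path that ends at a measured node $k$. The definition of $h$ gives
$$
\sum_j\frac{\Pr(j^+=k)}{W(j,k)}\le1+\frac{2L}\eta=\Gamma. \tag{16}
$$

Dually, and independently, choose an excited ancestor $i^-$ of each non-sink $i$. For $i\prec j$,
$$
(\phi_j-\phi_i)^2\le3\,\mathbb E\big[(\phi_{j^+}-\phi_{i^-})^2+(\phi_{j^+}-\phi_j)^2+(\phi_i-\phi_{i^-})^2\big].
$$
Multiply by $W(i,j)$ and sum over all $i\prec j$. In the first of the three resulting sums, a pair $b\in\mathcal B$, $k\in\mathcal C$ has coefficient
$$
W(b,k)\sum_{b\preceq i\prec j\preceq k}\frac{\Pr(i^-=b)}{W(b,i)}\,\frac{\Pr(j^+=k)}{W(j,k)}\le\Gamma^2W(b,k),
$$
by (16) and its dual. In the second sum, a pair $j\in\mathcal B$, $k\in\mathcal C$ has coefficient at most $2\alpha_jW(j,k)/d_j\le2\kappa W(j,k)$, by (15). The third sum is dual to the second. Hence $Q^*\le3(\Gamma^2+4\kappa)Q$. $\blacksquare$

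**Theorem 8.1.** *For each fixed $0<\gamma<1$,*
$$
\Pi(n,\gamma)=\Theta\Big(\frac{\log n}{\log\log n}\Big)\qquad(n\to\infty).
$$
*The threshold EMP with all $K_v=8\ell/\ln\ln n$ attains the upper bound. For the lower bound, there are fully symmetric trees with $g_e\equiv\gamma$ on which every minimal EMP loses this factor in the variance of some module.*

*Proof.* *Upper bound.* Let $K=8\ell/\ln\ln n$, so that $\exp(-2\ell/K)=(\ln n)^{-1/4}$. For large $n$, (10) and its dual give the first two hypotheses of Lemma 8.1 with
$$
\eta=\tfrac12\gamma_1(\ln n)^{-1/4}.
$$

Let $v$ be internal and excited. If $v$ does not have output type, then $d_v^*\le\beta_v/\gamma^2\le d_v/(\gamma^2\eta)$. If it has output type, then it is not pinned, and (13) gives
$$
d_v^*=\alpha_v\le K\beta_v(\mathcal D)\le Kd_v/\gamma_1.
$$
Measured nodes are dual. So Lemma 8.1 applies with $\kappa=\max\{K/\gamma_1,\,1/(\gamma^2\eta)\}$. Since $\Gamma^2=O(\sqrt{\ln n}\,(\ln\ln n)^2)$, the resulting factor is $O(\ln n/\ln\ln n)$.

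*Lower bound.* Let $K\ge3$ be an integer with $\gamma\exp(1/K)\le1$, and put $H=\lceil K\ln K\rceil$. For $0\le k\le H+K$, let $\nu_k$ be the largest power of two not exceeding $(\gamma\exp(1/K))^{-k}$.

Build a tree of depth $H+K$, directed away from a single source, in which each node of depth $k<H+K$ has $\nu_{k+1}/\nu_k$ out-neighbors. Set $g_e\equiv\gamma$. For a node $v$ of depth $k$, the sum of $W(v,j)$ over its descendants of depth $l$ is
$$
\gamma^{l-k}\nu_l/\nu_k\in\big[\tfrac12,2\big]\cdot\exp(-(l-k)/K). \tag{17}
$$
Thus $\beta_v\ge K/6$ at depths up to $H$. By (4), $P_{ee}^*=O(1/K)$ for every edge that ends at such a depth. Also, $\alpha_v\le1/(1-\gamma)$ at every node.

Take any minimal EMP. If it measures a node of depth between $1$ and $H$, then (4) gives $P_{ee}\ge\gamma(1-\gamma)/2$ for the edge entering that node. Otherwise, (17) shows that a node $v$ of depth one has
$$
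\beta_v(\mathcal C)\le2K\exp(-H/K)\le2,
$$
so the edge entering $v$ has $P_{ee}\ge t_e\ge1/2$. In both cases some edge has $P_{ee}/P_{ee}^*=\Omega(K)$.

The tree has at most $(H+K+1)\gamma^{-H-K}=\exp(O(K\ln K))$ nodes. We can therefore take $K=\Omega(\ln n/\ln\ln n)$. $\blacksquare$

The guarantees of Theorems 6.1 and 8.1 tolerate unequal variances and inexact gains. Suppose that the rule is run on a nominal model, and that the true weights $\sigma_iW_{\rm true}(i,j)/\lambda_j$ all lie between $cW(i,j)$ and $\vartheta cW(i,j)$ for some $c>0$. Comparing the forms (1) term by term shows that the guarantee grows by at most the factor $\vartheta$.

## 9. How much is lost in the trace?

We now turn to the criterion of Mapurunga and Bazanella. The trace tolerates a few modules with a large loss, and random thresholds exploit this. The worst-case loss drops to about the square root of the previous one.

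**Theorem 9.1.** *For each fixed $0<\gamma<1$,*
$$
\Pi_{\rm tr}(n,\gamma)=\Theta(\sqrt{\log n})\qquad(n\to\infty).
$$
*More precisely, let $\Lambda=4\sqrt{\ell/\gamma_1}$ and $K_v=\Lambda/\xi_v$, where the $\xi_v$ are independent and uniform on $(0,1]$. Then the threshold EMP satisfies $\mathbb E\operatorname{tr}P=O(\sqrt{\log n})\operatorname{tr}P^*$. The lower bound holds on trees of maximum degree three with $g_e\in\{\gamma,1\}$.*

*Proof of the upper bound.* Take $n\ge3$ so large that $\Lambda\ge2/\gamma$ and $\exp(-2\ell/\Lambda)\ge2/n$. The role of a node $v$ depends only on $\xi_v$. A node of input or output type is left unpinned with probability $\min(1,\Lambda/\rho_v)$.

*Step 1: enough sensors remain.* We show that every non-source $v$ satisfies
$$
\mathbb E\frac1{\beta_v(\mathcal C)}\le\frac{10}{\gamma_1}\min\Big\{\frac\Lambda{\beta_v},\frac1\gamma\Big\}. \tag{18}
$$
All thresholds are at least $\Lambda$. So (10) gives, for every outcome,
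$$
\beta_v(\mathcal C)/\beta_v\ge\tfrac12\gamma_1\exp(-2\ell/\Lambda). \tag{19}
$$

Let $\mathcal J$ be the set of descendants of $v$ in $\mathcal W\setminus\mathcal R_{\Lambda^2}$, and put $p_j=W(v,j)/\beta_v$. Since $2\ell/\Lambda^2=\gamma_1/8$, inequality (10) gives $\sum_{j\in\mathcal J}p_j\ge\gamma_1/2$.

If $j\in\mathcal J$ has input type, then $\rho_j\le\Lambda^2$, and also $\rho_j\le\beta_j\le1/p_j$ by (3). The other nodes of $\mathcal J$ are always measured. Hence the probability $\pi_j$ that $j\in\mathcal J$ is measured satisfies
$$
\pi_j\ge1/\Lambda,\qquad\pi_j\ge\min(1,\Lambda p_j).
$$

Put $Y=\sum_{j\in\mathcal J\cap\mathcal C}p_j\le\beta_v(\mathcal C)/\beta_v$. If some $j\in\mathcal J$ has $p_j\ge1/\Lambda$, then $Y\ge1/\Lambda$ with probability one. Otherwise, $\pi_j\min(1,\Lambda^2p_j)\ge\Lambda p_j$ on $\mathcal J$. Independence and the inequality $1-\exp(-x)\ge\min(1,x)/2$ then give
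$$
\mathbb E\exp(-\Lambda^2Y)\le\exp\Big(-\frac12\sum_{j\in\mathcal J}\pi_j\min(1,\Lambda^2p_j)\Big)\le\exp(-\gamma_1\Lambda/4).
$$
Using Markov's inequality in the second case, we obtain in both cases
$$
\Pr\big(Y\le\gamma_1/(8\Lambda)\big)\le\exp(-\gamma_1\Lambda/8)=\exp(-2\ell/\Lambda).
$$
Together with (19), this yields
$$
\mathbb E[\beta_v/\beta_v(\mathcal C)]\le(8\Lambda+2)/\gamma_1\le10\Lambda/\gamma_1.
$$

This proves (18) when $\beta_v\ge\gamma\Lambda$. If $\beta_v<\gamma\Lambda$, then $v$ and its out-neighbors have $\beta<\Lambda$, so none of them is a pinned node of input type. One of them lies in $\mathcal W$ and is measured. Thus $\beta_v(\mathcal C)\ge\gamma$, and (18) holds again.

*Step 2: the node terms of (4).* Let $v$ be internal. If $v$ does not have output type, then $\beta_v\ge\gamma^2d_v^*$, and (18) gives $\mathbb E[\mathbf 1_{v\in\mathcal B}/d_v]=O(\Lambda/d_v^*)$. If $v$ has output type, it is excited with probability at most $\Lambda\beta_v(\mathcal D)/\alpha_v$, and (13) gives the same bound.

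Adding the dual estimate, we get $\mathbb E[1/d_v]=O(\Lambda/d_v^*)$. By the lower bound in (4), the node terms of an edge $e$ have expectation $O(\Lambda)P_{ee}^*$.

*Step 3: the terms $t_e$.* Choose any node as a root of the undirected tree. By duality, it suffices to treat the edges $e=(u,v)$ that point toward the root. The ancestors of $u$ are disjoint from the descendants of $v$, so $\alpha_u(\mathcal B)$ and $\beta_v(\mathcal C)$ are independent. By (18) and its dual,
$$
\mathbb Et_e=O(1)\qquad\text{and}\qquad\mathbb Et_e=O\big(\Lambda/\max(\alpha_u,\beta_v)\big). \tag{20}
$$

If $\alpha_u(\mathcal U)\ge\alpha_u/2$, then (13) and (18) give $\mathbb Et_e=O(\Lambda t_e^*)=O(\Lambda)P_{ee}^*$.

If $\alpha_v\le2g_e\alpha_u$, then $P_{ee}^*\ge g_e/(2d_v^*)\ge\gamma/(4\max(\alpha_u,\beta_v))$. So (20) again gives $\mathbb Et_e=O(\Lambda)P_{ee}^*$.

Let $\mathcal E'$ be the set of remaining edges that point toward the root. They satisfy $\alpha_u(\mathcal D)\ge\alpha_u/2$ and $\alpha_v>2g_e\alpha_u$. The first inequality gives
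$$
|\mathcal E'|\le2\sum_{i\in\mathcal D}\frac1{\alpha_i}\sum_{(u,v)\in\mathcal E',\ i\preceq u}\frac{\alpha_iW(i,u)}{\alpha_u}.
$$
For fixed $i$, the edges of the inner sum all lie on one directed path, which is an initial part of the path from $i$ to the root. Along it, $\alpha_iW(i,u)/\alpha_u$ starts at one and never increases, by (3). It drops by a factor of at least two across each edge of $\mathcal E'$. So the inner sum is at most two.

Since $\alpha_i=d_i^*$ on $\mathcal D$, inequality (5) gives $|\mathcal E'|\le(16/\gamma)\operatorname{tr}P^*$. By (20), the edges of $\mathcal E'$ contribute $O(\operatorname{tr}P^*)$ in total.

Summing (4) over all edges now gives $\mathbb E\operatorname{tr}P=O(\Lambda)\operatorname{tr}P^*$. Some outcome is at most this expectation, and $\Lambda=O(\sqrt{\log n})$. $\blacksquare$

*Proof of the lower bound.* Fix an integer $T\ge64$. For $1\le k\le T$, put
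$$
\nu_k=2^{\lfloor\log_2k\rfloor},\qquad b_k=\lceil\gamma^{k-T}\rceil,\qquad m_k=\nu_kb_k.
$$
Level $k$ consists of $\nu_k$ disjoint branches, each with $m_k$ nodes and with $g_e=1$ on its edges. For $k\ge2$, join the last node of each branch of level $k$ to the first node of a branch of level $k-1$ by an edge with $g_e=\gamma$. Do this so that each branch of level $k-1$ receives $\nu_k/\nu_{k-1}\in\{1,2\}$ such edges. The result is a tree of maximum degree three with at most $2T^3\gamma^{-T}$ nodes.

For a node $v$ in level $k$,
$$
\alpha_v\le\sum_{l\ge k}\frac{\nu_l}{\nu_k}\gamma^{l-k}m_l\le c_0m_k,\qquad c_0=4\sum_{r\ge0}(1+r)^2\gamma^r. \tag{21}
$$
If $k\ge2$, then
$$
\beta_v\ge\sum_{l<k}\gamma^{k-l}m_l\ge\gamma^{k-T}k(k-1)/4\ge km_k/16.
$$
If $k=1$, then $\alpha_v+\beta_v\ge m_1$. So $d_v^*\ge km_k/16$ in every level, and $\sum_v1/d_v^*\le16T$.

A node has at most two in-neighbors, and they have equal $\alpha$ by symmetry. Each edge $(u,v)$ therefore has $\alpha_v\le3\alpha_u$, and hence $t_e^*\le3/d_v^*$. By (4),
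$$
\operatorname{tr}P^*=O(T). \tag{22}
$$

Now take any minimal EMP. Let $c_k$ be the number of measured nodes in level $k\ge1$, and put $s=\sum_{k=1}^Tc_k/m_k>0$. By (21),
$$
\sum_{v\in\mathcal C}1/d_v\ge s/c_0. \tag{23}
$$
A node of level $l\le k$ has at most $m_k\nu_k/\nu_l$ ancestors in level $k$. Therefore
$$
\sum_{v\text{ in level }k}\beta_v(\mathcal C)\le m_k\nu_k\sum_{l=1}^k\frac{c_l}{m_l}\,b_l\gamma^{k-l}\le2sm_k^2.
$$
Level $k$ contains $m_k(\nu_k-c_k/m_k)$ excited nodes. Applying Cauchy–Schwarz within each level and then across levels gives
$$
\sum_{v\in\mathcal B}\frac1{d_v}\ge\sum_{k=1}^T\frac{(\nu_k-c_k/m_k)^2}{2s}\ge\frac{(\sum_k\nu_k-s)^2}{2sT}. \tag{24}
$$

We have $\sum_k\nu_k\ge T^2/4$. If $s\le T^{3/2}$, then $s\le T^2/8$, and (24) is at least $T^{3/2}/128$. Otherwise, (23) is at least $T^{3/2}/c_0$. In both cases (5) gives $\operatorname{tr}P=\Omega(T^{3/2})$.

By (22), the ratio of the traces is $\Omega(\sqrt T)$. The bound on the number of nodes allows $T=\Omega(\log n)$. $\blacksquare$

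Inequalities (23) and (24) show the conflict behind this loss. Measuring many nodes spoils the estimates of the modules next to them, and measuring few leaves the excited nodes poorly observed. For $\gamma\ge1$, Theorem 6.1 gives $\Pi_{\rm tr}\le2+1/\gamma$, so a loss that grows with $n$ requires attenuation.

## 10. Conclusions

For uniformly excited state-space trees with gains bounded away from zero, a well-chosen minimal EMP is close in accuracy to the complete EMP. Without attenuation the loss is at most a factor 3, and this is sharp. With attenuation the worst-case loss grows as $\log n/\log\log n$ for the covariance matrix and as $\sqrt{\log n}$ for its trace.

The proofs give the following guideline. Compute the two Gramian entries of each node. If no module attenuates, excite the nodes whose observability entry is the larger one and measure the others. Otherwise, alternate excitations and measurements, except at nodes whose priority exceeds the threshold.

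We have not determined the sharp dependence of the constants on $\gamma<1$. Networks with cycles or parallel paths, and general modules beyond Corollary 6.1, are also left open.
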